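# Hidden Convexity in Sparse Recovery with Bi-Orthogonal Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact recovery of a sparse vector $x$ from $y=Dx$ is studied for the dictionary $D=[O_1\ O_2]$, where $O_1,O_2$ are independent Haar distributed orthogonal matrices. For this dictionary a non-convex penalty can give a convex program, because curvature can be moved from one block to the other without loss. We prove a sharp recovery threshold for the class of all symmetric sparsity penalties that are convex on the feasible sets. It is attained by an elastic net on one block and a minimax concave penalty on the other. If the blocks differ only in density, or only in power, the threshold is strictly higher than that of every convex penalty in the class, including optimally weighted $\ell_1$-norms.

## I. Introduction

In sparse representation one seeks a vector $x\in\mathbb R^N$ that has few non-zero entries and solves $y=Dx$, where $D$ has $M<N$ rows. The search is usually replaced by a convex program such as $\ell_1$-minimization. The program is judged by the largest density of non-zero entries that it recovers in the large system limit [3].

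A classical dictionary is a pair of orthonormal bases [4],
$$y=Dx=O_1x_1+O_2x_2. \tag{1}$$
Vehkaperä et al. [1] examined (1) for independent Haar matrices. Their replica analysis predicts that the $\ell_1$-threshold has the Gaussian value $0.1928\ldots$ when the block densities $\rho_1,\rho_2$ are equal, and is higher otherwise. More than two bases are treated in [2].

When the block statistics are known, the penalty can be tuned. The theory of convex demixing [5], [6] then gives the boundary
$$\psi(\rho_1)+\psi(\rho_2)=1, \tag{2}$$
where $\psi$ is the Donoho–Tanner function recalled below. Optimal weights give the same boundary for rotationally invariant dictionaries [7]. The barriers for symmetric convex penalties found in [8], [9] suggest that convex programming ends there.

The calculation in [1] has an unusual feature: the free energy is finite only if the errors in the two blocks are matched. The reason is that every null vector of $D$ has equal energy in the two blocks [2]. In those papers this is a side condition. But a penalty needs to be convex only along null vectors for the program to be convex. This leads to the question of the present paper: *how far does the threshold move when all such penalties are allowed?*

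Our main result is the *exact threshold for this class*, with a three-parameter penalty that attains it. In the signal model of [1], *it lies strictly beyond (2) whenever $\rho_1\ne\rho_2$*, and the gain in the density of the sparser block is unbounded. For identically distributed blocks there is no gain, so $0.1928\ldots$ is the limit of the whole class. The proofs do not use replicas.

Several ingredients are borrowed. The two scalar penalties are from [10], [11]. Offsetting a concave penalty by a strongly convex term is a known device [12], [13], although we know of no threshold analysis based on it. Comparing $x$ with its rearrangements follows [8]. Functions that are convex along directions of equal block energy occur in Burkholder's martingale inequalities [14], and our converse uses a theorem of Kirchheim and Kristensen [15]. The random matrix step is a state evolution argument in the manner of [16]–[19]. Reweighting and non-convex message passing can also exceed $\ell_1$-thresholds [20], [21]. They are not single convex programs, and we make no comparison with them.

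## II. Problem Setting

Let $O_1,O_2$ be independent Haar distributed $M\times M$ orthogonal matrices. Put $U=O_2^{\mathsf T}O_1$, which is also Haar. The null space of $D$ is $\{h:h_2=-Uh_1\}$, and its row space is $\{w:w_2=Uw_1\}$.

The blocks $x_1,x_2$ are independent of each other and of $D$. The entries of $x_i$ are IID copies of a variable $X_i$ that is non-zero with probability $\rho_i$. Given $X_i\neq0$, its modulus is distributed as $A_i$, which has no atoms and has a finite second moment. We assume throughout that
$$\rho_1,\rho_2>0,\qquad \rho_1+\rho_2<1 .$$
The support of $x$ is $S$, and $g$ is a standard Gaussian variable independent of the signal. In the *Gaussian case* $A_i$ has the law of $s_i|g|$. The model of [1] is $s_1=s_2=1$. Unequal $s_i$ also describe a dictionary $[s_1O_1\ s_2O_2]$ with unequal gains.

The decoder solves
$$\min_{\tilde x}\ F(\tilde x)\quad\text{s.t.}\quad D\tilde x=y. \tag{3}$$
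We call $F:\mathbb R^M\times\mathbb R^M\to\mathbb R$ *admissible* if:

- **(P1)** it is invariant under permutations and sign changes within each block;
- **(P2)** it is non-decreasing in the modulus of each entry, and it decreases strictly when a non-zero entry is set to zero;
- **(P3)** it is convex on the feasible set of (3), for every pair of orthogonal matrices and every $y$.

Separability is not assumed. Condition (P3) says that $F$ is convex on every line with direction in the cone
$$\Lambda=\{h:\|h_1\|=\|h_2\|\}.$$
If (P3) were required for all $M\times 2M$ dictionaries, it would force $F$ to be convex.

Let $Q(t)=\mathsf P(g>t)$. The function $\psi$ is given by
$$\psi(\rho)=\rho+2(1-\rho)Q(\tau),\qquad (1-\rho)\,\mathsf E(|g|-\tau)_+=\rho\tau, \tag{4}$$
where the second equation determines $\tau=\tau(\rho)>0$. The abbreviation w.h.p. means with probability tending to one as $M\to\infty$.

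## III. Analysis

### A. Transfer of Curvature

For $\lambda_1,\lambda_2>0$ and $\kappa\in\mathbb R$, put $\kappa_1=\kappa$, $\kappa_2=-\kappa$ and
$$F(\tilde x)=\sum_{i=1}^2\sum_{j=1}^M\int_0^{|\tilde x_{ij}|}(\lambda_i+\kappa_it)_+\,\mathrm dt. \tag{5}$$
Suppose $\kappa>0$, the other sign being symmetric. The first block then carries an elastic net, and the second a minimax concave penalty. On the feasible set,
$$\|\tilde x_1\|^2=\|y\|^2-2\langle O_2^{\mathsf T}y,\tilde x_2\rangle+\|\tilde x_2\|^2 .$$
Up to a constant, $F$ therefore agrees there with
$$\lambda_1\|\tilde x_1\|_1+\sum_{j}\int_0^{|\tilde x_{2j}|}\max(\lambda_2,\kappa t)\,\mathrm dt-\kappa\langle O_2^{\mathsf T}y,\tilde x_2\rangle .$$
This function is convex and piecewise quadratic. Hence (5) is admissible, although it is not convex for $\kappa\neq0$.

### B. Constrained Maximization

The threshold comes from a scalar problem for each block. Drop the block index, and let $m(\lambda,\kappa)=\rho\,\mathsf E(\lambda+\kappa A)_+^2$. For $\gamma>0$ define
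$$a(\kappa,\gamma)=\sup\big\{(1-\rho)\mathsf E[gW]:\ \lambda\ge0,\ |W|\le\gamma\lambda,\ (1-\rho)\mathsf EW^2+m(\lambda,\kappa)\le1\big\}, \tag{6}$$
where $W$ is a function of $g$. One may think of $W$ as an entry of a dual certificate off the support, and of $1-\gamma$ as its margin.

The problem is feasible for $\kappa\le(\rho\,\mathsf EA^2)^{-1/2}$. Its constraints are jointly convex, so $a$ is concave in $\kappa$. It is non-increasing in $\kappa$, and $a^2\le1-\rho$ by the Cauchy–Schwarz inequality. Write $\operatorname{clip}(t,L)$ for the point of $[-L,L]$ nearest to $t$.

**Lemma 1.** *Suppose $a=a(\kappa,\gamma)>0$. The supremum is attained at $W=\operatorname{clip}(\sigma g,\gamma\lambda)$ for some $\lambda,\sigma>0$, with equality in the last constraint. Put $b=(\lambda+\kappa A)_+$, $p=a/\sigma$ and $\beta=p\rho\,\mathsf E[Ab]$. Then*
$$\gamma(1-\rho)\,\mathsf E(\sigma|g|-\gamma\lambda)_+=\rho\,\mathsf Eb, \tag{7}$$
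$$p=(1-\rho)\,\mathsf P(\sigma|g|<\gamma\lambda)=a^2+\kappa\beta. \tag{8}$$
*Moreover, the maximizer lies on a differentiable curve of feasible points, parametrized by $\kappa$, along which the squared objective has derivative $-2\beta$.*

*Proof.* The constraints bound $\lambda$ and $\mathsf EW^2$, so a maximizer exists by weak compactness. Since $a>0$, we have $\lambda>0$ and $W\neq0$. Replacing $W$ by $0$ makes the last constraint strict, so that constraint has a Lagrange multiplier. The multiplier is non-zero, because the objective is otherwise unbounded. Call it $1/(2\sigma)$.

The constraint is then tight, and $(W,\lambda)$ maximizes
$$(1-\rho)\,\mathsf E[\sigma gW-W^2/2]-m(\lambda,\kappa)/2\quad\text{subject to}\quad|W|\le\gamma\lambda.$$
Maximizing over $W$ gives the clipped form, and differentiating in $\lambda$ gives (7). Gaussian integration by parts gives the first equality in (8). By (7),
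$$\sigma a-1=(1-\rho)\mathsf E[W(\sigma g-W)]-\rho\,\mathsf Eb^2=\rho\,\mathsf E[b(\lambda-b)]=-\kappa\rho\,\mathsf E[Ab].$$
Multiplying by $p$ gives the second equality.

Finally, fix $\lambda$ and vary $\kappa$, adjusting $\sigma$ to keep the constraint tight. This is possible because $\partial_\sigma\mathsf EW^2=2\sigma\,\partial_\sigma\mathsf E[gW]>0$. The objective changes at the rate $-\partial_\kappa m/(2\sigma)=-\rho\,\mathsf E[Ab]/\sigma$, so its square changes at the rate $-2\beta$. ∎

At $\kappa=0$ and $\gamma=1$, equation (7) says that $\lambda/\sigma=\tau(\rho)$. Then (8) gives
$$a^2=p=1-\psi(\rho),\qquad \beta=\omega(\rho)\,\mathsf EA,\qquad \omega(\rho):=\rho\,\tau(\rho)\sqrt{1-\psi(\rho)}. \tag{9}$$

We now couple the blocks. For $\mathcal K=\mathbb R$ or $\mathcal K=\{0\}$, let
$$\Phi_{\mathcal K}(\gamma)=\max_{\kappa\in\mathcal K}\big\{a_1(\kappa,\gamma)^2+a_2(-\kappa,\gamma)^2\big\},$$
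where $\kappa$ is restricted to the compact set on which both problems are feasible. The maximum is attained by weak compactness.

**Lemma 2.** *There is $\gamma_*>0$ with $\Phi_{\mathcal K}(\gamma_*)=1$. It satisfies $\gamma_*<1$ if $\Phi_{\mathcal K}(1)>1$, and $\gamma_*>1$ if $\Phi_{\mathcal K}(1)<1$. At a maximizer for $\gamma_*$ we have $a_1,a_2>0$ and*
$$a_1^2+a_2^2=p_1+p_2=1. \tag{10}$$
*If $\mathcal K=\mathbb R$, then also $\beta_1=\beta_2$.*

*Proof.* Rescaling $W$ shows that $a(\kappa,\gamma)\le a(\kappa,\gamma')\le(\gamma'/\gamma)a(\kappa,\gamma)$ for $\gamma<\gamma'$. So $\Phi_{\mathcal K}$ is continuous and non-decreasing.

As $\gamma\to\infty$, the choice $\kappa=0$, $\lambda_i=\gamma^{-1/2}$ gives values tending to $2-\rho_1-\rho_2>1$. On the other hand, one of the blocks always has $\kappa_i\ge0$. For it, $\rho_i\lambda_i^2\le1$, so $a_i^2\le\gamma^2/\rho_i$. The other block contributes at most one minus its density. Hence $\Phi_{\mathcal K}<1$ for small $\gamma$, and the claims about $\gamma_*$ follow.

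Both $a_i$ are positive because $a_i^2\le1-\rho_i$. If $\mathcal K=\mathbb R$, the last part of Lemma 1 and maximality give $\beta_1=\beta_2$. In either case, (8) yields $p_1+p_2=1+\kappa(\beta_1-\beta_2)=1$. ∎

### C. Recovery Threshold

Lemma 1 reduces $a_i(\kappa):=a_i(\kappa,1)$ to a maximization over two numbers. The following statement is proved in Appendices A and B.

**Main Result.** *Let $a_i(\kappa)$ be the largest value of $(1-\rho_i)\,\sigma\,[1-2Q(\lambda/\sigma)]$ over $\lambda\ge0$, $\sigma>0$ subject to*
$$(1-\rho_i)\,\mathsf E\min(\sigma^2g^2,\lambda^2)+\rho_i\,\mathsf E(\lambda+\kappa A_i)_+^2\le1,$$
*and let*
$$\Phi=\max_\kappa\big\{a_1(\kappa)^2+a_2(-\kappa)^2\big\}, \tag{11}$$
*where $\kappa$ ranges over the values at which both problems are feasible.*

1. *If $\Phi>1$, there are constants $\lambda_1,\lambda_2,\kappa$, depending only on the signal law, such that w.h.p. $x$ is the unique solution of (3) with the penalty (5).*
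2. *If $\Phi<1$, then w.h.p. $x$ is not a solution of (3) for any admissible penalty, even one chosen with knowledge of $x$ and $D$.*
3. *If only convex admissible penalties are allowed, both statements hold with $\kappa=0$ and with $\Phi$ replaced by $2-\psi(\rho_1)-\psi(\rho_2)$.*

Part 3 identifies (2) as the benchmark, as one would expect from [6]–[8]. The next statement, proved in Appendix C, compares the two thresholds.

**Corollary.** *Consider the Gaussian case.*

- **(a)** *At a point of the boundary (2), $\Phi>1$ whenever $s_1\omega(\rho_1)\neq s_2\omega(\rho_2)$. This holds if $s_1=s_2$ and $\rho_1\ne\rho_2$, and also if $\rho_1=\rho_2$ and $s_1\ne s_2$. Recovery then succeeds on an open set of densities where all convex admissible penalties fail.*
- **(b)** *If $s_1=s_2$ and $\rho_1=\rho_2=\rho$ with $\psi(\rho)>1/2$, then w.h.p. all admissible penalties fail.*
- **(c)** *As $s_2/s_1\to\infty$, $\Phi\to2-\psi(\rho_1)-\rho_2$.*
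- **(d)** *Let $s_1=s_2=1$ and $\rho_2=1-\varepsilon$, and let $\rho_1^{\rm cvx}$ solve (2). For every $C>1$, we have $\Phi>1$ at $\rho_1=C\rho_1^{\rm cvx}$ when $\varepsilon$ is small enough.*

*Remark 1.* In (a), the gain is obtained by putting the concave penalty on the denser or the stronger block. In the limit (c), the stronger block costs only its density $\rho_2$, as if its support were known.

### D. Numerical Examples

The table lists two feasible points of (11) in the Gaussian case with $s_1=1$. They are not optimized, and they are evaluations of the formula rather than simulations.

| $\rho_1$ | $\rho_2$ | $s_2$ | $\kappa$ | $(\lambda_1,\sigma_1)$ | $(\lambda_2,\sigma_2)$ | lower bound on $\Phi$ | limit from (2) |
|---|---|---|---|---|---|---|---|
| 0.24 | 0.24 | 10 | 0.3 | (1.08, 1.545) | (1.8, 1.225) | 1.004 | $\rho_1=\rho_2\approx0.193$ |
| 0.0045 | 0.8 | 1 | 1 | (2.13, 1.014) | (1.5, 3.5) | 1.001 | $\rho_1\approx0.0034$ |

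For equal densities, part (c) shows that the threshold tends to the root of $\rho+\psi(\rho)=1$, which is about $0.325$.

## IV. Conclusions and Discussion

The equal-energy constraint of the bi-orthogonal setup enlarges the set of convex programs available to the decoder. Formula (11) gives the exact limit of the enlarged set, and the separable penalty (5) reaches it. Unlike the unweighted decoder of [1], this penalty uses the block statistics, but so does the benchmark (2).

With three or more bases, the block norms of a null vector obey only polygon inequalities [2], so curvature cannot be transferred without loss. The optimal threshold for that case, and the noisy problem, are left open.

## Appendix A. Haar Matrix Estimates

The first lemma is a variant of Kashin's splitting theorem [22].

**Lemma 3.** *There is $c>0$ such that w.h.p. every $v=(v_1,v_2)$ with $v_2=\pm Uv_1$ satisfies $\|v_{S^c}\|_1\ge c\sqrt M\|v\|$.*

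*Proof.* Fix $\epsilon>0$ with $\rho_1+\rho_2+4\epsilon<1$. For a fixed unit vector $u$, write $Uu=\xi/\|\xi\|$ with $\xi$ standard Gaussian. The length and direction of $\xi$ are independent, and $\mathsf P(\|\xi\|\le2\sqrt M)\ge3/4$. For an index set $J$ with $|J^c|=n\ge1$, bounding the Gaussian density by its maximum gives
$$\mathsf P\big(\|(Uu)_{J^c}\|\le2\delta\big)\le\tfrac43\,\mathsf P\big(\|\xi_{J^c}\|\le4\delta\sqrt M\big)\le C_0^M\delta^n,$$
with $C_0$ absolute.

Take a union bound over pairs $I,J$ with $|I|+|J|\le(1-\epsilon)M$, and over a $\delta$-net of the unit sphere of $\mathbb R^I$ of size at most $(3/\delta)^{|I|}$. The total is at most $(12C_0)^M\delta^{\epsilon M}$, which tends to zero for a small fixed $\delta<1$. So w.h.p. $\|(Uu)_{J^c}\|\ge\delta\|u\|$ for all such $I,J$ and all $u$ supported on $I$.

Now let $\|v_1\|=\|v_2\|=1$. Let $I$ consist of the support of $x_1$ and the indices of the $\lceil\epsilon M\rceil$ largest other entries of $|v_1|$. Define $J$ likewise in the second block. W.h.p. $|I|+|J|\le(1-\epsilon)M$. Both $\|(v_1)_{I^c}\|$ and $\|(v_2)_{J^c}\|$ are at most $r=\|v_{S^c}\|_1/\sqrt{\epsilon M}$. Applying the previous bound to $u=(v_1)_I$ gives $\delta(1-r)\le2r$, so $r\ge\delta/3$. ∎

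For the next lemma, take $\gamma=\gamma_*$ and the parameters of Lemma 2. Put $b_i(t)=(\lambda_i+\kappa_it)_+$ and
$$\eta_i(z,x)=\begin{cases}\operatorname{sgn}(x)\,b_i(|x|),&x\neq0,\\ \operatorname{clip}(\sigma_iz,\gamma_*\lambda_i),&x=0.\end{cases}$$
Such functions act on vectors entrywise.

**Lemma 4.** *On an enlarged probability space there are standard Gaussian vectors $z_1,z_2\in\mathbb R^M$, each independent of $x$, such that*
$$\bar w_i=\eta_i(z_i,x_i),\qquad \bar h_i=a_iz_i-p_i\bar w_i$$
*satisfy $\|U\bar w_1-\bar w_2\|+\|U\bar h_1+\bar h_2\|=o_P(\sqrt M)$.*

*Proof.* Set $\zeta_1=(\eta_1-a_1z)/a_2$ and $\zeta_2=(\eta_2-a_2z)/a_1$. These functions are uniformly Lipschitz in $z$. Evaluated at $(g,X_i)$, Lemma 1 gives
$$\mathsf E\eta_i^2=1,\qquad \mathsf E[g\eta_i]=\mathsf E\,\partial_z\eta_i=a_i,\qquad \mathsf E(\partial_z\eta_i)^2=a_i^2/p_i.$$
With (10), it follows that
$$\mathsf E\zeta_i^2=1,\qquad \mathsf E\,\partial_z\zeta_i=0,\qquad \mathsf E(\partial_z\zeta_1)^2\,\mathsf E(\partial_z\zeta_2)^2=\frac{a_1^2p_2}{a_2^2p_1}\cdot\frac{a_2^2p_1}{a_1^2p_2}=1. \tag{12}$$
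Let $\Gamma_i(q)=\mathsf E[\zeta_i(g,X_i)\zeta_i(g',X_i)]$, where $g,g'$ are standard Gaussians with correlation $q$, independent of $X_i$.

Start from an independent standard Gaussian vector $z_1^0$, and iterate
$$u^t=\zeta_1(z_1^t,x_1),\quad z_2^t=Uu^t,\quad v^t=\zeta_2(z_2^t,x_2),\quad z_1^{t+1}=U^{\mathsf T}v^t.$$
We claim that for each fixed $t$ there are vectors $\tilde z_i^s=z_i^s+o_P(\sqrt M)$, $s\le t$, with the following property. They are independent of $x$, and the rows of $[\tilde z_i^0\cdots\tilde z_i^t]$ are IID copies of a non-degenerate centered Gaussian vector $(Z_i^0,\dots,Z_i^t)$ with
$$\mathsf EZ_2^sZ_2^t=\Gamma_1(\mathsf EZ_1^sZ_1^t),\qquad \mathsf EZ_1^{s+1}Z_1^{t+1}=\Gamma_2(\mathsf EZ_2^sZ_2^t),\qquad \mathsf EZ_1^0Z_1^{t+1}=0 .$$
In particular, all variances equal one.

We argue by induction. Before $z_2^t$ is computed, $U$ has been revealed only on the span $E$ of $u^0,\dots,u^{t-1},z_1^1,\dots,z_1^t$. Conditionally on the past, it maps $E^\perp$ to $(UE)^\perp$ by a uniformly random isometry. Therefore
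$$z_2^t=UP_Eu^t+\|P_{E^\perp}u^t\|\,\frac{P_{(UE)^\perp}\xi}{\|P_{(UE)^\perp}\xi\|},$$
where $P$ denotes orthogonal projection and $\xi$ is a standard Gaussian vector independent of the past.

By the induction hypothesis and the law of large numbers, all normalized inner products converge. Gaussian integration by parts and (12) give $\langle u^r,z_1^s\rangle/M\to0$ for $r,s\le t$. The limiting Gram matrix of the vectors spanning $E$ is thus block diagonal, and it is positive definite by induction. Consequently
$$z_2^t=\sum_{s<t}\alpha_sz_2^s+\alpha\,\xi+o_P(\sqrt M),$$
where the $\alpha_s$ are the coefficients of the $L^2$-projection of $\zeta_1(Z_1^t,X_1)$ on the earlier $\zeta_1(Z_1^s,X_1)$, and $\alpha$ is the norm of the residual. We have $\alpha>0$, since $\zeta_1$ is not constant in $z$ and $Z_1^t$ has positive variance given its predecessors. Setting $\tilde z_2^t=\sum_{s<t}\alpha_s\tilde z_2^s+\alpha\xi$ completes this half of the step. The other half is the same with $U^{\mathsf T}$ in place of $U$. This proves the claim.

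The correlations $q_t=\mathsf EZ_1^tZ_1^{t+1}$ satisfy $q_0=0$ and $q_{t+1}=\Gamma(q_t)$, where $\Gamma=\Gamma_2\circ\Gamma_1$. By Hermite expansion, each $\Gamma_i$ is a power series with non-negative coefficients, and $\Gamma_i'(1)=\mathsf E(\partial_z\zeta_i)^2$. It is not affine, because of the clipping. So $\Gamma$ is increasing and strictly convex on $[0,1]$, and $\Gamma(1)=\Gamma'(1)=1$ by (12). Hence $\Gamma(q)>q$ on $[0,1)$, and $q_t\to1$.

Take $z_i=\tilde z_i^t$, with $t=t(M)\to\infty$ slowly enough. Then both $z_2-U\zeta_1(z_1,x_1)$ and $Uz_1-\zeta_2(z_2,x_2)$ are $o_P(\sqrt M)$. Thus $U\bar w_1$ and $\bar w_2$ both equal $a_1Uz_1+a_2z_2+o_P(\sqrt M)$. The estimate for $\bar h$ follows from $p_1+p_2=1$. ∎

## Appendix B. Proof of the Main Result

We apply Lemma 2 with $\mathcal K=\mathbb R$ for parts 1 and 2, and with $\mathcal K=\{0\}$ for part 3. By (9), $\Phi_{\{0\}}(1)=2-\psi(\rho_1)-\psi(\rho_2)$.

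### Recovery when $\gamma_*<1$

Use (5) with the parameters of Lemma 2. On $S$, the partial derivatives of $F$ at $x$ are the entries of $\bar w$. Off $S$, the entries of $\bar w_i$ are at most $\gamma_*\lambda_i$ in modulus. For every null vector $h$, convexity along $h$ gives
$$F(x+h)-F(x)\ge\langle\bar w,h\rangle+(1-\gamma_*)\min(\lambda_1,\lambda_2)\,\|h_{S^c}\|_1 .$$
Here $\langle\bar w,h\rangle=\langle U\bar w_1-\bar w_2,Uh_1\rangle$. By Lemmas 3 and 4, w.h.p. the right side is at least $c'\sqrt M\|h\|$ for all null vectors at once, with $c'>0$. So $x$ is the unique solution.

### A certificate for arbitrary admissible penalties

An admissible penalty need not have subgradients. The following local form of the theorem in [15] replaces them. We include its proof.

**Lemma 5.** *Let $F$ be convex along all directions in $\Lambda$, and put $f(v)=\limsup_{t\downarrow0}[F(x+tv)-F(x)]/t$. For each $h\in\Lambda$ there is a linear functional $L\le f$ with $L(h)=f(h)$.*

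*Proof.* The cone $\Lambda$ contains a basis of $\mathbb R^{2M}$. In that basis $F$ is separately convex, so it is locally Lipschitz [23, Ch. 2]. Hence $f$ is Lipschitz, positively homogeneous, and convex along $\Lambda$.

For $e\in\Lambda$, the function $t\mapsto f(v+te)-tf(e)$ is convex and bounded on $[0,\infty)$, hence non-increasing. Its limit $f_e(v)$ is at most $f(v)$. The function $f_e$ has the same three properties as $f$, and
$$f_e(v+se)=f_e(v)+sf(e)\quad\text{for all }s\in\mathbb R.$$
Any identity of this kind that $f$ already satisfies is inherited by $f_e$. Apply the operation successively along a basis contained in $\Lambda$, starting with $h$ if $h\neq0$. The result is the required $L$. ∎

Let $\mathcal S(x)$ be the set of vectors obtained from $x$ by reducing moduli, changing signs, and permuting within blocks. By (P1) and (P2), $F\le F(x)$ on $\mathcal S(x)$. Put $\mathcal D=\{d\in\Lambda:x+d\in\mathcal S(x)\}$.

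**Lemma 6.** *Suppose that $x_1,x_2\neq0$ and that $x$ solves (3) for an admissible $F$. Then the row space of $D$ contains $w\neq0$ with $\langle w,d\rangle\le0$ for all $d\in\mathcal D$. If $F$ is convex, one can choose $w$ so that this holds for all $d\in\mathcal S(x)-x$.*

*Proof.* Suppose there is no such $w$. The convex cone generated by $\mathcal D$ and the null space then has a trivial polar. It is therefore dense and, being convex, equals $\mathbb R^{2M}$.

Choose a non-zero entry in each block, and reduce both moduli by the smaller of the two. This gives $d^0\in\mathcal D$ with $F(x+d^0)<F(x)$. Since $-d^0$ lies in the cone, some null vector has the form
$$h=d^0+\sum_kc_kd^k,\qquad c_k\ge0,\quad d^k\in\mathcal D.$$
For $d\in\Lambda$, convexity along $d$ gives $f(d)\le F(x+d)-F(x)$. As $h\in\Lambda$, Lemma 5 yields
$$f(h)=L(h)\le f(d^0)+\sum_kc_kf(d^k)<0.$$
This contradicts the optimality of $x$.

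If $F$ is convex, take for $w$ a subgradient at $x$ that lies in the row space. It is non-zero because $F(0)<F(x)$. ∎

### Failure when $\gamma_*>1$

Suppose the conclusion is false. By Lemmas 3, 4 and 6, we can then select realizations, along a sequence $M\to\infty$, with the following properties. The bound of Lemma 3 holds, the error in Lemma 4 is $o(\sqrt M)$, the empirical laws in (13) below converge, and a vector $w$ as in Lemma 6 exists. Normalize $\|w_1\|=\|w_2\|=\sqrt M$.

*Step 1: a limiting law.* Fix a block and suppress its index on vectors. Let $e_j$ be the sign of $x_j$ on the support. Off the support, choose $e_j=\pm1$ with $e_jw_j=|w_j|$. Put $t_j=|x_j|$ and $u_j=e_jw_j$. Put $r_j=e_j\bar h_j$ on the support and $r_j=|\bar h_j|$ off it. Then $w_j\bar h_j\le u_jr_j$.

By the law of large numbers, the empirical law of $(t_j,r_j,\mathbf 1\{t_j=0\})$ converges, with second moments, to that of $(T_i,R_i,\mathbf 1\{T_i=0\})$, where
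$$(T_i,R_i)=\begin{cases}\big(A_i,\ p_i[\sigma_ig-b_i(A_i)]\big)&\text{with probability }\rho_i,\\ \big(0,\ p_i(\sigma_i|g|-\gamma_*\lambda_i)_+\big)&\text{with probability }1-\rho_i.\end{cases} \tag{13}$$
Along a subsequence, the law with $u_j$ adjoined converges weakly too. Call the additional limit variable $V_i$. Then $\mathsf EV_i^2\le1$, and $V_i\ge0$ on $\{T_i=0\}$.

The $u_j$ and the products $u_jr_j$ are uniformly integrable, by the Cauchy–Schwarz inequality. Also $\langle w,\bar h\rangle=\langle w_2,U\bar h_1+\bar h_2\rangle=o(M)$. Together with Lemma 3, this gives
$$\sum_i\mathsf E[V_iR_i]\ge0,\qquad \sum_i\mathsf E[V_i;\,T_i=0]>0. \tag{14}$$

*Step 2: exchanging entries.* Let $\Sigma_i$ be the support of the law of $(T_i,V_i)$. For $(t,v),(t',v')\in\Sigma_i$ with $t\neq t'$, call $(v-v')/(t-t')$ a *slope* of block $i$. We show that any slopes $k_1$ and $k_2$ of the two blocks satisfy $k_1+k_2\ge0$.

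Every neighborhood of a point of $\Sigma_i$ contains the pairs $(t_j,u_j)$ of a positive fraction of the indices, for large $M$. So we can choose any fixed number of disjoint index pairs $(j,l)$ whose values converge to the two points defining $k_i$. Exchange the moduli of $x_j$ and $x_l$, using the signs $e_j,e_l$. The displacement has squared length $2(t_j-t_l)^2$, and its inner product with $w$ is $-(u_j-u_l)(t_j-t_l)$.

Fix a large $\Delta$. In each block, exchange such pairs until the total squared length is exactly $\Delta$. To achieve equality, perform the last exchange continuously, by first shrinking both entries to zero and then growing them to their exchanged values, and stop at the right moment. This path stays in $\mathcal S(x)$, so the total displacement $d$ belongs to $\mathcal D$. Hence
$$0\ge\limsup_{M\to\infty}\langle w,d\rangle=-\tfrac12(k_1+k_2)\Delta+O(1),$$
where the $O(1)$ term comes from the last exchanges and does not depend on $\Delta$. Letting $\Delta\to\infty$ proves the assertion.

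From now on let $k_i$ be the infimum of the slopes of block $i$. Both infima are finite, and $k_1+k_2\ge0$. If $F$ is convex, a single exchange in one block shows that $k_i\ge0$ for each $i$.

*Step 3: the contradiction.* On $\Sigma_i$, $t>t'$ implies $v-k_it\ge v'-k_it'$. So all but countably many $t$ have at most one $v$ with $(t,v)\in\Sigma_i$. As $A_i$ has no atoms, $V_i$ is almost surely a function of $T_i$ on $\{T_i>0\}$. By (13),
$$\mathsf E[V_iR_i;\,T_i>0]=-p_i\,\mathsf E[V_i\,b_i(T_i);\,T_i>0].$$

Let $\ell_i=\sup\{v:(0,v)\in\Sigma_i\}$. This number is finite and non-negative. We have $V_i\le\ell_i$ on $\{T_i=0\}$, and $V_i\ge\ell_i+k_iT_i$ on $\{T_i>0\}$. By (14), $\ell_1+\ell_2>0$. Using (7),
$$\begin{aligned}\mathsf E[V_iR_i]&\le p_i\ell_i(1-\rho_i)\,\mathsf E(\sigma_i|g|-\gamma_*\lambda_i)_+-p_i\rho_i\,\mathsf E[(\ell_i+k_iA_i)\,b_i(A_i)]\\&=-\big(1-\gamma_*^{-1}\big)\,\ell_i\,p_i\rho_i\,\mathsf Eb_i(A_i)-k_i\beta_i .\end{aligned} \tag{15}$$

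The first terms on the right have a strictly negative sum, since $\mathsf Eb_i(A_i)>0$ by (7). Moreover $k_1\beta_1+k_2\beta_2\ge0$. In part 2 this holds because $\beta_1=\beta_2\ge0$, and in part 3 because $k_1,k_2\ge0$. So $\sum_i\mathsf E[V_iR_i]<0$, which contradicts (14). ∎

## Appendix C. Proof of the Corollary

**(a)** On (2), the choice $\kappa=0$ gives the value one in (11). By Lemma 1 and (9), this value changes along a feasible curve at the rate
$$2(\beta_2-\beta_1)=2\sqrt{2/\pi}\,\big[s_2\omega(\rho_2)-s_1\omega(\rho_1)\big].$$
If the rate is non-zero, then $\Phi>1$. This inequality persists for nearby densities, since shrinking $W$ slightly makes the last constraint in (6) strict.

It remains to show that $\rho_1<\rho_2$ implies $\omega(\rho_1)<\omega(\rho_2)$ on (2). The quantity $\psi(1-\psi)$ is the same for both blocks there, and $\tau$ decreases with $\rho$. It therefore suffices to prove that
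$$H=\omega^2/[\psi(1-\psi)]^2$$
is strictly decreasing in $\tau$.

Let $\varphi$ be the standard Gaussian density, and let $J_n=\int_0^\infty t^ne^{-\tau t-t^2/2}\,\mathrm dt$. From (4) we get $\psi=2(1-\rho)\varphi(\tau)/\tau$ and $\rho/\psi=J_1$. Hence $H=J_1^2B$, where
$$B=\frac{\tau^2}{1-\psi}=\tau^2+1-\mathsf E\big[g^2\,\big|\,|g|<\tau\big].$$
The conditional expectation increases with $\tau$ and is at most $\tau^2/3$. So $B'/B\le2\tau/(1+2\tau^2/3)$.

Put $r_n=J_{n+1}/J_n$. Integration by parts gives $r_{n-1}(\tau+r_n)=n$, and the Cauchy–Schwarz inequality gives $r_3\ge r_2$. Thus $\tau r_2\le3-r_2^2$. Adding $\tau r_2\le\tau^2/4+r_2^2$ yields $\tau r_2\le3/2+\tau^2/8<2+\tau^2/3$. Therefore
$$-\frac{J_1'}{J_1}=r_1=\frac2{\tau+r_2}>\frac{\tau}{1+2\tau^2/3},$$
and $H'<0$.

**(b)** Apply Lemma 2 with $\mathcal K=\{0\}$, using the same maximizer in both blocks. Then $\gamma_*>1$ and $\beta_1=\beta_2$. The argument ending in (15) therefore applies to all admissible penalties.

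**(c)** Only the ratio matters, so let $s_1=1$ and $s_2=s$. Take $\kappa=s^{-1/2}$. Since $a_1$ is concave, it is continuous at zero, and $a_1(\kappa)^2\to1-\psi(\rho_1)$. In the second block, $m(\lambda,-\kappa)\to0$ for each fixed $\lambda$, so $a_2(-\kappa)^2\to1-\rho_2$.

For the upper bound, feasibility of the second block forces $\kappa\ge-O(1/s)$. Hence $a_1(\kappa)^2\le1-\psi(\rho_1)+o(1)$, while $a_2^2\le1-\rho_2$ always.

**(d)** Equations (4) give $\psi(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$, and $1-\psi(1-\varepsilon)\sim2\varepsilon^2/\pi$ as $\varepsilon\to0$. At $\rho_1=C\rho_1^{\rm cvx}$ we thus have $2\rho_1\log(1/\rho_1)\sim2C\varepsilon^2/\pi$. In particular, $\rho_1+\rho_2<1$ for small $\varepsilon$.

Fix $\lambda_2>\sqrt C$, and fix $\kappa>0$ so large that $\mathsf E(\lambda_2-\kappa|g|)_+^2<1/2$. For small $\varepsilon$, the choice $W=\lambda_2\operatorname{sgn}g$ is feasible in the second block. It gives
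$$a_2(-\kappa)^2\ge2\lambda_2^2\varepsilon^2/\pi.$$

In the first block take $\lambda_1=\sqrt{2\log(1/\rho_1)}$ and $W=\sqrt{1-m}\,\operatorname{clip}(g,\lambda_1)$, where $m=m(\lambda_1,\kappa)\sim\rho_1\lambda_1^2$. This is feasible, and $2Q(\lambda_1)\le\rho_1$. Hence
$$a_1(\kappa)^2\ge(1-m)(1-\rho_1)^4=1-(2C+o(1))\,\varepsilon^2/\pi .$$
Since $\lambda_2^2>C$, the two bounds add up to more than one for small $\varepsilon$. ∎
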